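\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage{a4wide}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{prop}[df]{Proposition}
\newtheorem{rmrk}[df]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title[A Convergence Barrier for FVE Discretizations]{A Convergence Barrier for Finite Volume Element Discretizations of Elliptic Problems with Heterogeneous Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study linear, local finite volume schemes for $-\nabla\cdot(\alpha\nabla u)=f$ on periodic grids in dimension $d\ge2$, in which the flux is the scalar coefficient on a face times a coefficient-independent approximation of the normal derivative. We assume exactness for affine functions, and no spurious periodic modes for the Laplacian. We prove that such a scheme fails unless, after merging control volumes and changing the unknown, it has two-point fluxes on an orthogonal grid. Failure means that, for any given sequence of mesh sizes, there is one coefficient, bounded above and below and smooth except at a point, for which infinitely many systems are singular or the solutions for one continuous $f$ are unbounded in $L^1$. For the Crouzeix--Raviart finite volume element method and the box method on uniformly refined planar triangulations, we find the critical contrast exactly. For right isosceles triangles with barycentric control volumes it is $13+6\sqrt5$.
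\end{abstract}
\maketitle

\section{Introduction}
In this paper we ask which finite volume schemes for a scalar elliptic problem can converge for all heterogeneous coefficients. The question arises in porous media flow, where the permeability may vary by orders of magnitude inside a single element. The conforming Galerkin method converges for every coefficient which is bounded above and below, although possibly very slowly \cite{BO}. We show that a large class of finite volume schemes does not share this property.

A finite volume scheme balances approximate fluxes over control volumes. In the finite volume element (FVE) method, the flux through a face is the integral of $\alpha\nabla u_h\cdot n$, where $u_h$ is a finite element function. If $u_h$ is piecewise linear and $\alpha$ is constant on each element, the usual control volumes give the finite element matrix. When $\alpha$ varies inside the elements, the matrix is in general nonsymmetric.

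The method with conforming linear elements, also called the box method, was analyzed in \cite{BR,Ha,CMM,ELL}, and the Crouzeix--Raviart version (CRFVE) in \cite{Ch}. For higher orders, cf. \cite{XZ,CWX,HWZ}. A variable coefficient is usually treated as a perturbation of an elementwise constant one, which requires piecewise smoothness and a sufficiently fine mesh. Loneland, Marcinkowski and Rahman \cite{LMR} take this route in their analysis of an additive average Schwarz method for CRFVE; see also \cite{MRLV}. They point out the nonsymmetry, and they report good solver performance on meshes where the perturbation is not small. This raises the question whether the smallness condition belongs to the proofs or to the method.

The known obstructions for finite volume schemes mostly concern monotonicity, cf. \cite{NAE} and the survey \cite{Dr}. Sharp contrast conditions for finite element maximum principles are given in \cite{DMP}. It is also well known that multipoint schemes need not be coercive \cite{Dr}, whereas the two-point scheme on an orthogonal grid always is \cite{EGH}. A scheme which is neither monotone nor coercive may still converge, however. We know of no earlier result which excludes convergence for a general class of consistent schemes with scalar coefficients.

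Our main result, Theorem~\ref{thm:main}, is of this kind. It concerns linear, local schemes on periodic grids with an arbitrary unit cell. The flux must be the coefficient on the face times a fixed approximation of the normal derivative, exact for affine functions, and the discrete Laplacian must have no spurious periodic modes. Unless the scheme is of two-point type, it fails for a fixed coefficient which is smooth except at one point. The coefficient depends on the scheme and on the sequence of meshes. On periodic meshes this applies to the barycentric box method whenever $d\ge3$, and to every Lagrange FVE method of degree at least two without spurious modes. For the two linear methods on uniformly refined planar triangulations, Theorem~\ref{thm:sharp} gives the contrast which separates convergence from failure. Schemes whose stencils depend on $\alpha$, or which first average $\alpha$ over the elements, are outside our class.

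The proof rests on the effective tensor of the scheme for periodic coefficients. We show that if this tensor is ever nonsymmetric, then it is indefinite for some positive coefficient, and that if it is never indefinite, then the fluxes are of two-point type. An indefinite tensor makes the scheme approximate a wave equation, and a weak modulation of the coefficient then traps the waves. Three ingredients are borrowed: the Cauchy--Binet sign argument, cf. \cite{MFR}, two-scale expansions \cite{BLP}, and the idea of trapping waves by oscillating coefficients near a point \cite{CZ}.

Section~\ref{sect:prelim} defines the schemes. Section~\ref{sect:eff} analyzes the effective tensor, and Section~\ref{sect:barrier} proves the main theorem. Section~\ref{sect:fve} treats FVE methods, and Section~\ref{sect:ex} works out the standard mesh of the square.

\section{Preliminaries}\label{sect:prelim}
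\subsection{The Model Problem}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain. We seek $u\in H^1_0(\Omega)$ with
\begin{equation}\label{eq:pde}
 -\nabla\cdot(\alpha\nabla u)=f\quad\text{in }\Omega,
\end{equation}
where $f\in L^2(\Omega)$ and $\alpha$ is a scalar Borel function bounded between two positive constants. The \emph{contrast} of $\alpha$ on a set is $\sup\alpha/\inf\alpha$ over that set. We call a real matrix $A$ \emph{indefinite} if $\xi^TA\xi$ takes both signs.

\subsection{Basic notation}
Let $\Lambda\subset\R^d$ be a lattice. We partition $\R^d$ into bounded polyhedral control volumes $b$, not necessarily convex, each with a node $x_b$. Their interfaces are divided into flat convex faces $\sigma$ with disjoint relative interiors. Two control volumes may share several faces. The face $\sigma$ separates the control volumes $\sigma^-$ and $\sigma^+$, and its unit normal $n_\sigma$ points into $\sigma^+$. All these data are invariant under $\Lambda$, and finite in number modulo $\Lambda$.

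For a grid function $v=(v_b)$ we put
\[
 D_\sigma v=v_{\sigma^+}-v_{\sigma^-},\qquad X_\sigma=x_{\sigma^+}-x_{\sigma^-},\qquad N_\sigma=|\sigma|n_\sigma .
\]
Let $\epsilon_{b\sigma}$ be $1$ if $b=\sigma^-$, $-1$ if $b=\sigma^+$, and $0$ otherwise. We identify $v$ with the piecewise constant function equal to $v_b$ on $b$, and write $\ell_\xi$ for the grid function $(\xi\cdot x_b)$.

\subsection{The finite volume schemes}
A \emph{scheme} assigns to each face a positive measure $\mu_\sigma$ and an approximate normal derivative $g_\sigma u=\sum_b\gamma_{\sigma b}u_b$, where $\gamma_{\sigma b}\in L^\infty(\mu_\sigma)$. On the grid scaled by $h$, the fluxes and the equations are
\begin{equation}\label{eq:scheme}
 F^h_\sigma u=h^{d-2}\int\alpha(hy)\,(g_\sigma u)(y)\,d\mu_\sigma(y),\qquad
 -\sum_\sigma\epsilon_{b\sigma}F^h_\sigma u=\int_{hb}f\,dx .
\end{equation}
We assume the following throughout.
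\begin{itemize}
\item[(A1)] The $\mu_\sigma$ and $\gamma_{\sigma b}$ are invariant under $\Lambda$ and independent of $\alpha$. The measures are mutually singular, and $\mu_\sigma$ has bounded support and mass $|\sigma|$. For each $\sigma$, at most $n_0$ of the $\gamma_{\sigma b}$ are nonzero.
\item[(A2)] $g_\sigma(c+\ell_\xi)=\xi\cdot n_\sigma$ for all $c\in\R$ and $\xi\in\R^d$.
\item[(A3)] For $\alpha=1$, $f=0$ and every integer $m\ge1$, the only $m\Lambda$-periodic solutions of \eqref{eq:scheme} are the constants.
\end{itemize}
Thus $\mu_\sigma$ may be the surface measure on $\sigma$, a positive quadrature rule with nodes inside $\sigma$, or a multiple of the volume measure on a cell belonging to $\sigma$ alone. We write $G_\sigma u=\int g_\sigma u\,d\mu_\sigma$, so that $G_\sigma\ell_\xi=N_\sigma\cdot\xi$.

\begin{df}\label{df:tp}
A scheme is of \emph{two-point type} if there are points $y_b$, with $y_{b+l}=y_b+l$ for $l\in\Lambda$, and numbers $r_\sigma\ge0$ such that
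\begin{equation}\label{eq:orth}
 y_{\sigma^+}-y_{\sigma^-}=r_\sigma N_\sigma\quad\text{for all }\sigma,
\end{equation}
and if every grid function $u$ has a \emph{potential}, that is, a grid function $v$ with
\begin{equation}\label{eq:ohm}
 r_\sigma G_\sigma u=D_\sigma v\quad\text{for all }\sigma .
\end{equation}
\end{df}

To interpret this, merge the control volumes across the faces with $r_\sigma=0$. Every remaining face is orthogonal to $y_{\sigma^+}-y_{\sigma^-}$, and carries the classical two-point flux
\[
 G_\sigma u=|\sigma|\,\frac{v_{\sigma^+}-v_{\sigma^-}}{|y_{\sigma^+}-y_{\sigma^-}|}.
\]
By \eqref{eq:orth}, the piecewise constant field $y$ has a symmetric positive semidefinite distributional derivative. It is therefore the gradient of a convex piecewise affine function, and the merged cells form a power diagram, cf. \cite{Au}.

Periodicity is needed only in a part of the domain. Fix an open ball $O\subset\Omega$ and any sequence of mesh sizes $h\to0$. For each $h$, the discrete problem is a square linear system. We require that, on every compact subset of $O$ and for small $h$, its unknowns and equations are those of \eqref{eq:scheme}, and that no other equation involves these unknowns or the values of $f$ there. The rest of the system, including the boundary conditions, is arbitrary. Let $O'$ be the ball concentric with $O$ and of half its radius.

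\begin{df}\label{df:fail}
The discretization \emph{fails at contrast $\rho$} if there is a coefficient $\alpha$, independent of $h$, with $1\le\alpha\le\rho$ and of class $C^\infty$ except at one point, such that
\begin{itemize}
\item either infinitely many of the discrete systems are singular,
\item or, for some continuous $f$ vanishing outside $O'$, the discrete solutions satisfy $\limsup_{h\to0}\|u_h\|_{L^1(O')}=\infty$.
\end{itemize}
\end{df}

\subsection{The CRFVE and box methods}
A Lagrange FVE method has one control volume for each finite element node $x_b$, and $u_b$ is the nodal value of a trial function $u$. The faces are subdivided so that each lies in one element, $\mu_\sigma$ is the surface measure, and $g_\sigma u=\nabla u\cdot n_\sigma$. On a periodic mesh, (A1) and (A2) hold.

The \emph{box method} uses continuous piecewise linear functions on simplices. The control volume of a vertex is the set where its nodal basis function is the largest. The \emph{CRFVE method}, for $d=2$, uses piecewise linear functions which are continuous at the edge midpoints. Its faces join a chosen interior point $z_K$ of each triangle $K$ to the three vertices \cite{Ch,LMR}.

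For both methods, let $I_h^*v$ be the piecewise constant function with the nodal values of $v$, and let $a_\sigma$ be the mean of $\alpha$ on $\sigma$. Since $D_\sigma v=X_\sigma\cdot\nabla v$ in each element, the bilinear form is
\begin{equation}\label{eq:AK}
 a_h^{FV}(u,I_h^*v)=\sum_K\int_K\nabla v^TA_K\nabla u\,dx,\qquad
 A_K=\frac1{|K|}\sum_{\sigma\subset K}a_\sigma X_\sigma N_\sigma^T .
\end{equation}
The functions $v$ and $I_h^*v$ have the same mean on each side of $K$. The divergence theorem therefore gives $\sum_{\sigma\subset K}N_\sigma D_\sigma v=\int_{\partial K}vn\,ds=|K|\nabla v$, that is,
\begin{equation}\label{eq:id}
 \sum_{\sigma\subset K}X_\sigma N_\sigma^T=|K|\,I .
\end{equation}
For $\alpha=1$ we thus recover the finite element form, as is well known, and (A3) follows.

\section{The Effective Tensor}\label{sect:eff}
In this section we show that a scheme which is not of two-point type has an indefinite effective tensor for some positive periodic coefficient.

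\subsection{The cell problem}
Fix $m\ge1$. Let $\T=\R^d/m\Lambda$, and let $P_m$ be the space of $m\Lambda$-periodic grid functions modulo constants. In this section faces are counted modulo $m\Lambda$. For a vector $a=(a_\sigma)$ of positive numbers put
\[
 B_a(u,v)=\sum_\sigma a_\sigma\,G_\sigma u\,D_\sigma v .
\]
We call $a$ \emph{regular} if $B_a$ is nondegenerate on $P_m$. In that case there are unique $u_\xi\in\ell_\xi+P_m$ and $v_\eta\in\ell_\eta+P_m$ such that $B_a(u_\xi,w)=B_a(w,v_\eta)=0$ for all $w\in P_m$. We define the \emph{effective tensor} $A(a)$ and the vectors $N_\sigma(a)$, $t_\sigma(a)$ by
\[
 |\T|\,\eta^TA(a)\xi=B_a(u_\xi,v_\eta),\qquad G_\sigma u_\xi=N_\sigma(a)\cdot\xi,\qquad D_\sigma v_\eta=t_\sigma(a)\cdot\eta .
\]
Adding a periodic function to one of the two arguments does not change $B_a(u_\xi,v_\eta)$.

By (A3), $a=1$ is regular. Integrating the distributional gradient of $v\in\ell_\eta+P_m$ over $\T$ gives $\sum_\sigma N_\sigma D_\sigma v=|\T|\eta$. Hence for $a=1$ we have $u_\xi=\ell_\xi$, $N_\sigma(1)=N_\sigma$ and $A(1)=I$.

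Choose a basis of $P_m$. Let $G$, $D$, $N$, $X$ be the matrices with rows $G_\sigma$, $D_\sigma$, $N_\sigma^T$, $X_\sigma^T$, and set
\[
 \ba=\operatorname{diag}(a),\qquad L=D^T\ba G,\qquad Y=GL^{-1}D^T .
\]
Then $a$ is regular exactly when the nonzero polynomial $\det L$ does not vanish, so regular vectors form an open dense set. The rows of $(I-Y\ba)N$ are the $N_\sigma(a)^T$, and the rows of $(I-Y^T\ba)X$ are the $t_\sigma(a)^T$. All these quantities, and $A(a)$, are rational in $a$.

\begin{lem}\label{lem:der}
For regular $a$ and $a'$,
\begin{equation}\label{eq:diff}
 |\T|\,\big(A(a')-A(a)\big)=\sum_\sigma(a'_\sigma-a_\sigma)\,t_\sigma(a)N_\sigma(a')^T .
\end{equation}
With $\partial_\kappa=\partial/\partial a_\kappa$,
\begin{equation}\label{eq:der}
 |\T|\,\partial_\kappa A=t_\kappa(a)N_\kappa(a)^T,\quad
 \partial_\kappa N_\sigma(a)=-Y_{\sigma\kappa}N_\kappa(a),\quad
 \partial_\kappa t_\sigma(a)=-Y_{\kappa\sigma}t_\kappa(a).
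\end{equation}
\end{lem}
\begin{proof}
Let $u'_\xi$ belong to $a'$ and $v_\eta$ to $a$. Then $|\T|\eta^TA(a')\xi=B_{a'}(u'_\xi,v_\eta)$ and $|\T|\eta^TA(a)\xi=B_a(u'_\xi,v_\eta)$. Subtraction gives \eqref{eq:diff}, and hence the first derivative. The other two follow from the matrix formulas above and $\partial_\kappa Y=-Ye_\kappa e_\kappa^TY$.
\end{proof}

\subsection{Analysis}
The first lemma shows that any nonsymmetry of the effective tensor, however small, leads to a loss of ellipticity at some finite contrast.

\begin{lem}\label{lem:cb}
If $A(a)$ is nonsymmetric for some regular $a$, then $A(a')$ is indefinite for some regular $a'$.
\end{lem}
\begin{proof}
Let $k=\dim P_m$. The Schur complement formula and the Cauchy--Binet formula give
\begin{equation}\label{eq:cb}
 |\T|\det L\;\eta^TA(a)\xi=\det\big([D,X\eta]^T\ba\,[G,N\xi]\big)
 =\sum_\tau(p_\tau\cdot\eta)(q_\tau\cdot\xi)\prod_{\sigma\in\tau}a_\sigma .
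\end{equation}
Here $\tau$ runs over the sets of $k+1$ faces. The linear forms $p_\tau\cdot\eta$ and $q_\tau\cdot\xi$ are the corresponding minors of $[D,X\eta]$ and $[G,N\xi]$, and they do not depend on $a$.

If $A(a)$ is nonsymmetric, then $p_\tau$ and $q_\tau$ are linearly independent for some $\tau$. The form $(p_\tau\cdot\xi)(q_\tau\cdot\xi)$ then takes both signs. Put $a'_\sigma=R$ on $\tau$ and $a'_\sigma=1$ elsewhere. The term of $\tau$ has the factor $R^{k+1}$, while all other terms are $O(R^k)$. For large $R$ the sum in \eqref{eq:cb} is therefore indefinite. It remains so after a small change which makes $a'$ regular, and after division by $|\T|\det L$.
\end{proof}

Next we recover the fluxes from the symmetry of the effective tensor.

\begin{lem}\label{lem:rigid}
Suppose that $A(a)$ is symmetric for all $m$ and all regular $a$. Then the conditions of Definition~\ref{df:tp} hold with real numbers $r_\sigma$, not yet known to be nonnegative. If $m>2n_0$, the potential of an element of $P_m$ lies in $P_m$.
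\end{lem}
\begin{proof}
Fix $m>2n_0$. For $a$ near $1$ we have $N_\sigma(a)\ne0$, and $t_\sigma(a)N_\sigma(a)^T$ is symmetric by \eqref{eq:der}. Hence
\begin{equation}\label{eq:tr}
 t_\sigma(a)=r_\sigma(a)N_\sigma(a)
\end{equation}
with smooth scalar functions $r_\sigma(a)$. For $a=1$, write $(v_\eta)_b=\eta\cdot y_b$ and $r_\sigma=r_\sigma(1)$. The function $v_\eta$ for the period $\Lambda$ also solves the problem for the period $m\Lambda$. Thus $y_b$ and $r_\sigma$ can be taken independent of $m$, we have $y_{b+l}=y_b+l$, and \eqref{eq:orth} holds.

Differentiating \eqref{eq:tr} and using \eqref{eq:der}, we get
\begin{equation}\label{eq:S}
 \big(\partial_\kappa r_\sigma(a)\big)N_\sigma(a)=S_{\sigma\kappa}(a)N_\kappa(a),\qquad
 S_{\sigma\kappa}(a):=r_\sigma(a)Y_{\sigma\kappa}-r_\kappa(a)Y_{\kappa\sigma}.
\end{equation}
We claim that whenever $S_{\sigma\kappa}(1)\ne0$, there is a number $\lambda_{\sigma\kappa}$ such that
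\begin{equation}\label{eq:claim}
 N_\kappa=\lambda_{\sigma\kappa}N_\sigma\qquad\text{and}\qquad G_\kappa=\lambda_{\sigma\kappa}G_\sigma\ \text{ on }P_m .
\end{equation}
Indeed, $S_{\sigma\kappa}(a)\ne0$ near $a=1$, so \eqref{eq:S} gives $N_\kappa(a)=\lambda(a)N_\sigma(a)$ there, with $\lambda(a)$ smooth. Put $\lambda=\lambda(1)$. Differentiation at $a=1$ with respect to the coefficient of an arbitrary face $\iota$ gives
\[
 (Y_{\kappa\iota}-\lambda Y_{\sigma\iota})N_\iota=-(\partial_\iota\lambda)N_\sigma .
\]
Let $z\in P_m$ solve
\begin{equation}\label{eq:z}
 B_1(w,z)=G_\kappa w-\lambda G_\sigma w\qquad\text{for all }w\in P_m .
\end{equation}
Then $D_\iota z=Y_{\kappa\iota}-\lambda Y_{\sigma\iota}$. Consequently the piecewise constant function $z$ jumps only across faces parallel to $\sigma$, and so it depends only on $n_\sigma\cdot x$.

Suppose that $z$ is not constant. The values of $n_\sigma\cdot x$ at which it jumps form a nonempty discrete set, invariant under the group $m\,n_\sigma\cdot\Lambda$. This group is therefore discrete. Since $d\ge2$, there is a primitive vector $e\in\Lambda$ with $n_\sigma\cdot e=0$. Translation by $e$ preserves $z$, and hence also the functional in \eqref{eq:z}. On the control volumes modulo $m\Lambda$, every orbit of this translation has $m$ elements. But the functional involves at most $2n_0<m$ values of $w$. It must vanish, which makes $z$ constant, a contradiction. Thus $z$ is constant, and \eqref{eq:z} proves \eqref{eq:claim}.

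From now on $a=1$. Let $R=\operatorname{diag}(r_\sigma)$, so that $S=RY-Y^TR$. The equations for $u_\xi$ and $v_\eta$ read $D^TN=0$ and $G^TRN=0$, and they imply $SN=0$. By \eqref{eq:claim}, row $\sigma$ of this identity says that $\sum_\kappa S_{\sigma\kappa}\lambda_{\sigma\kappa}=0$. Using \eqref{eq:claim} again, we obtain $SG=0$. Since $YG=G$, this means
\[
 RG=Y^TRG=D\,(L^{-T}G^TRG).
\]
Every $u\in P_m$ therefore has a potential in $P_m$.

Finally, let $u$ be any grid function. The signed sum of $r_\sigma G_\sigma u$ along a closed path of control volumes in $\R^d$ involves finitely many values of $u$. These agree with the values of an $m\Lambda$-periodic function if $m$ is large, so the sum is zero. Hence $u$ has a potential.
\end{proof}

It remains to determine the signs.

\begin{lem}\label{lem:sign}
In the situation of Lemma~\ref{lem:rigid}, if some $r_\sigma$ is negative, then $A(a)$ is indefinite for some $m$ and some regular $a$.
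\end{lem}
\begin{proof}
Fix $m>2n_0$, and let $\xi$ be the normal of a face with $r_\sigma<0$. Let $a(s)$ equal $s>0$ on the faces with $r_\sigma<0$, and $1$ on the others. It is regular for all but finitely many $s$. By \eqref{eq:der}, the rational function $\varphi(s)=|\T|\,\xi^TA(a(s))\xi$ satisfies
\[
 \varphi'(1)=\sum_{r_\sigma<0}r_\sigma(N_\sigma\cdot\xi)^2<0 .
\]
Put $v^0=(\xi\cdot y_b)$ and
\[
 W=\{w\in P_m: D_\sigma w=0\text{ if }r_\sigma=0\},\qquad
 E_\pm(v,w)=\sum_{\pm r_\sigma>0}\frac{D_\sigma v\,D_\sigma w}{|r_\sigma|}.
\]
Let $u_\xi$ be the cell solution for $a(s)$. Its potential $v$ lies in $v^0+W$, and $B_{a(s)}(u_\xi,w)=(E_+-sE_-)(v,w)$ for $w\in\R v^0+W$. Hence $\varphi(s)$ is the stationary value of the quadratic form $E_+-sE_-$ on $v^0+W$.

The form $E_++E_-$ is positive definite on $W$, so $W$ has a basis $(w_i)$ which is orthogonal for both $E_+$ and $E_-$. In this basis,
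\[
 \varphi(s)=(E_+-sE_-)(v^0,v^0)-\sum_i\frac{\big(E_+(v^0,w_i)-sE_-(v^0,w_i)\big)^2}{E_+(w_i,w_i)-sE_-(w_i,w_i)} .
\]
If $E_\pm(w_i,w_i)=0$, then $E_\pm(v^0,w_i)=0$, and the $i$-th term is affine in $s$. Thus $\varphi$ grows at most linearly, and its poles are simple and lie in $(0,\infty)$. If it has a pole, it is negative on one side of it. Otherwise it is affine with negative slope. In either case there is a regular $a'$ such that $A(a')$ has a negative eigenvalue.

Pass from $1$ to $a'$ by changing one coordinate at a time. At each intermediate point, $\det L$ and $\det A$ are rational functions of $a'$ which do not vanish for $a'=1$. After a small change of $a'$, they are all nonzero. By \eqref{eq:diff}, consecutive tensors differ by a matrix of rank at most one. The first tensor which is not positive definite therefore has one negative eigenvalue and $d-1\ge1$ positive ones.
\end{proof}

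Lemmas~\ref{lem:cb}--\ref{lem:sign} together prove the following.

\begin{prop}\label{prop:dich}
If a scheme is not of two-point type, then $A(a)$ is indefinite for some $m$ and some regular $a$.
\end{prop}

\section{The Convergence Barrier}\label{sect:barrier}
We now turn an indefinite effective tensor into a fixed coefficient for which the scheme fails. Call a matrix $A$ \emph{hyperbolic} if there is a two-dimensional subspace on which $\xi^TA\xi$ takes both signs and the bilinear form $\eta^TA\xi$ is nondegenerate. This is an open condition. The first lemma concerns only the differential operator.

\begin{lem}\label{lem:trap}
Let $A$ be a constant hyperbolic matrix, $Q$ a ball, and $\varepsilon>0$. There are $0\ne U\in C_c^\infty(Q)$ and $\beta\in C^\infty(\overline Q)$ with $|\beta-1|\le\varepsilon$ and
\[
 \|\nabla\cdot(\beta A\nabla U)\|_{L^\infty}\le\varepsilon\|U\|_{L^1}.
\]
\end{lem}
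\begin{proof}
By scaling we may take $Q$ to be the unit ball. The subspace in the definition has a basis $\xi_1,\xi_2$ with $\xi_j^TA\xi_j=0$. The numbers
\[
 c_{12}=\xi_1^TA\xi_2,\qquad c_{21}=\xi_2^TA\xi_1,\qquad c=c_{12}+c_{21}
\]
are all nonzero. We work with real trigonometric polynomials in $\theta=(\theta_1,\theta_2)$. In this proof $\partial_j=\partial/\partial\theta_j$, and $\langle\cdot\rangle$ is the mean of a periodic function of one variable. Put
\[
 W_0=\cos\theta_1+\cos\theta_2,\qquad
 \mathcal CZ=c_{12}\,\partial_1Z\,\partial_2W_0+c_{21}\,\partial_2Z\,\partial_1W_0 .
\]

We first show that, for every trigonometric polynomial $E$ of mean zero, the equation
\begin{equation}\label{eq:solv}
 c\,\partial_1\partial_2W+\mathcal CZ-p\cos\theta_1=E
\end{equation}
has a solution consisting of trigonometric polynomials $W,Z$ and a number $p$, depending linearly on $E$. Let $e_1(\theta_1)$ and $e_2(\theta_2)$ be the averages of $E$ over $\theta_2$ and over $\theta_1$. For $Z=z_1(\theta_1)\sin\theta_2+z_2(\theta_2)\sin\theta_1$, the two averages of \eqref{eq:solv} are
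\begin{align*}
 -\tfrac12c_{12}z_1'-\big(c_{12}\langle z_2\sin\rangle+p\big)\cos\theta_1&=e_1,\\
 -\tfrac12c_{21}z_2'-c_{21}\langle z_1\sin\rangle\cos\theta_2&=e_2 .
\end{align*}
Take $z_2$ of mean zero with $-\frac12c_{21}z_2'=e_2$. Choose $p$ so that the first equation gives $\langle z_1'\cos\rangle=0$, and solve it for $z_1$ of mean zero. Then $\langle z_1\sin\rangle=0$, so the second equation holds too. What remains of $E$ has zero average in each variable. It equals $c\,\partial_1\partial_2W$ for a unique $W$ with the same property.

Now let $\omega$ be large, and put $\lambda=\log^2\omega$ and $\phi=\lambda|x|^2$. We set
\begin{gather*}
 \theta_1=\omega\,\xi_1\cdot x+\omega^{-1}\psi(x),\qquad\theta_2=\omega\,\xi_2\cdot x,\\
 V=e^{-\phi}\big(W_0+\omega^{-1}W_1+\omega^{-2}W_2\big),\qquad
 \log\beta=\omega^{-1}Z_1+\omega^{-2}Z_2 .
\end{gather*}
The function $\psi$ and the Fourier coefficients of $W_j$ and $Z_j$ will be polynomials in $x$ and $\lambda$. We expand
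\[
 e^\phi\beta^{-1}\nabla\cdot(\beta A\nabla V)=e^\phi\big(\nabla\cdot(A\nabla V)+(\nabla\log\beta)^TA\nabla V\big)
\]
in powers of $\omega$, treating $\lambda$ as a parameter. The coefficient of $\omega^2$ is $c\,\partial_1\partial_2W_0=0$. The coefficients of $\omega$ and of $1$ are
\begin{gather}
 c\,\partial_1\partial_2W_1+\mathcal CZ_1+\sum_{j=1}^2\big(\xi_j^T(A+A^T)\nabla\phi\big)\sin\theta_j,\label{eq:o1}\\
 c\,\partial_1\partial_2W_2+\mathcal CZ_2-\big(\xi_1^T(A+A^T)\nabla\psi\big)\cos\theta_1+E_0 .\label{eq:o0}
\end{gather}
Here $E_0$ is linear in $W_0$, $W_1$ and their derivatives, with coefficients determined by $\phi$ and $Z_1$.

We make \eqref{eq:o1} vanish by means of \eqref{eq:solv}. In this case $z_j$ is a multiple of $\cos\theta_j$, and $p=0$ as required. Under the shift $\theta\mapsto\theta+(\pi,\pi)$, the function $Z_1$ is unchanged, while $W_0$ and $W_1$ change sign. Hence $E_0$ changes sign and has mean zero. We can thus apply \eqref{eq:solv} with $E=-E_0$, which yields $W_2$, $Z_2$ and a polynomial $p(x,\lambda)$. Since $c\ne0$, we have $(A+A^T)\xi_1\ne0$, so the equation $\xi_1^T(A+A^T)\nabla\psi=p$ has a polynomial solution $\psi$. Now \eqref{eq:o0} vanishes as well.

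It follows that, for a fixed $C$, both $\beta-1$ and $\nabla\cdot(\beta A\nabla V)$ are $O(\omega^{-1}\lambda^C)$ uniformly on $Q$. Let $U=\zeta V$, where $\zeta\in C_c^\infty(Q)$ equals $1$ for $|x|\le\frac12$. The cutoff adds $O(\omega e^{-\lambda/4})=o(\omega^{-1})$ to the residual. On the ball $|x|\le\lambda^{-1/2}$ we have $e^{-\phi}\ge e^{-1}$, the function $e^\phi U$ is bounded, and its mean square tends to $1$. Hence $\|U\|_{L^1}\ge c'\lambda^{-d/2}$ with $c'>0$. Taking $\omega$ large completes the proof.
\end{proof}

For a smooth positive $m\Lambda$-periodic function $\alpha_0$, put $F^0_\sigma u=\int\alpha_0\,g_\sigma u\,d\mu_\sigma$. Regularity of $\alpha_0$, its cell solutions and its effective tensor are defined as in Section~\ref{sect:eff}, with $F^0_\sigma$ in place of $a_\sigma G_\sigma$. The next lemma is a consistency statement and needs no ellipticity.

\begin{lem}\label{lem:twoscale}
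Let $\alpha_0$ be regular, with effective tensor $A$. Let $U\in C_c^\infty(\R^d)$, and let $\beta$ be smooth and positive near $\supp U$. For the coefficient $\beta(x)\alpha_0(x/h)$ there are grid functions $u^h$, with $u^h_b=0$ unless $hx_b\in\supp U$, such that uniformly in $b$
\[
 u^h_b=U(hx_b)+O(h),\qquad
 \frac1{|hb|}\sum_\sigma\epsilon_{b\sigma}F^h_\sigma u^h=\nabla\cdot(\beta A\nabla U)(hx_b)+O(h).
\]
\end{lem}
\begin{proof}
Write $(u_\xi)_b=(x_b+\chi_b)\cdot\xi$ and $F^0_\sigma u_\xi=\Phi_\sigma\cdot\xi$. The cell problem and the definition of $A$ give
\begin{equation}\label{eq:Phi}
 \sum_\sigma\epsilon_{b\sigma}\Phi_\sigma=0,\qquad\sum_{\sigma\bmod m\Lambda}X_\sigma\Phi_\sigma^T=|\T|A .
\end{equation}
We take
\[
 u^h_b=\big(U+h\,\chi_b\cdot\nabla U+h^2w_b\big)(hx_b),
\]
where the smooth functions $w_b$, periodic in $b$, are to be chosen. Let $x_\sigma$ be the centroid of $\sigma$, and put $J_\sigma=\beta\,\Phi_\sigma\cdot\nabla U$. Since $g_\sigma$ annihilates constants, Taylor expansion at $hx_\sigma$ gives
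\[
 F^h_\sigma u^h=h^{d-1}\big(J_\sigma+h\Psi_\sigma+h\beta F^0_\sigma w\big)(hx_\sigma)+O(h^{d+1}).
\]
Here $F^0_\sigma$ acts on the index $b$ of $w_b(x)$. The smooth functions $\Psi_\sigma$ are periodic in $\sigma$, supported in $\supp U$, and independent of $w$ and $h$. We expand once more at $hx_b$ and use the first identity in \eqref{eq:Phi}. This gives
\[
 h^{-d}\sum_\sigma\epsilon_{b\sigma}F^h_\sigma u^h=\Big(H_b+\beta\sum_\sigma\epsilon_{b\sigma}F^0_\sigma w\Big)(hx_b)+O(h),
\]
where $H_b=\sum_\sigma\epsilon_{b\sigma}\big((x_\sigma-x_b)\cdot\nabla J_\sigma+\Psi_\sigma\big)$. When $H_b$ is summed over one period, the $\Psi_\sigma$ cancel, and the second identity in \eqref{eq:Phi} yields
\[
 \sum_bH_b=\sum_\sigma X_\sigma\cdot\nabla J_\sigma=|\T|\,\nabla\cdot(\beta A\nabla U).
\]
For each $x$, the numbers $|b|\,\nabla\cdot(\beta A\nabla U)-H_b$ thus have sum zero over a period. By regularity they equal $\beta\sum_\sigma\epsilon_{b\sigma}F^0_\sigma w$ for a unique periodic $w(x)$ of mean zero. This $w$ is smooth in $x$ and supported in $\supp U$.
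\end{proof}

\begin{prop}\label{prop:fail}
If $A(a)$ is indefinite for a regular $a$ with $1\le a_\sigma\le\rho_0$, then the discretization fails at every contrast $\rho>\rho_0$.
\end{prop}
\begin{proof}
Fix a plane on which $\xi^TA(a)\xi$ takes both signs. The determinant of the restriction of $A(a)$ to this plane is rational in $a$ and nonzero at $a=1$. After perturbing and rescaling $a$, we may therefore assume that $A(a)$ is hyperbolic and that $1\le a_\sigma\le\rho_1<\rho$.

Since the $\mu_\sigma$ are mutually singular, there are disjoint compact subsets of $\T$, one for each face, which carry as large a part of these measures as we wish. Choose a smooth $m\Lambda$-periodic $\alpha_0$, with $1\le\alpha_0\le\rho_1$, equal to $a_\sigma$ on the set belonging to $\sigma$. Then $F^0_\sigma$ is as close as we wish to $a_\sigma G_\sigma$. So we can take $\alpha_0$ regular, with a hyperbolic effective tensor $A$.

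Fix $\delta\in(0,1)$ with $(1+\delta)\rho_1\le(1-\delta)\rho$. Let $Q_j$ be balls with disjoint closures in $O'$, shrinking to a point. Lemma~\ref{lem:trap} gives $U_j\in C_c^\infty(Q_j)$ and $\beta_j$ with $|\beta_j-1|\le\delta$ and
\[
 \|U_j\|_{L^1}>j\,\|\nabla\cdot(\beta_jA\nabla U_j)\|_{L^\infty}.
\]
Take $\zeta_j\in C_c^\infty(Q_j)$ with $0\le\zeta_j\le1$ and $\zeta_j=1$ near $\supp U_j$. For members $h_j\to0$ of the given sequence of mesh sizes, put
\[
 \alpha(x)=1+\sum_j\zeta_j(x)\big(\beta_j(x)\alpha_0(x/h_j)-1\big).
\]
This function is smooth except at one point, and $1-\delta\le\alpha\le(1+\delta)\rho_1$.

Let $u^j$ be the grid function of Lemma~\ref{lem:twoscale} for $U_j$, $\beta_j$ and $h=h_j$. If $h_j$ is small, its nonzero fluxes involve $\alpha$ only where $\zeta_j=1$. Extended by zero, $u^j$ then solves the full discrete problem with a right-hand side $f^j$ which is constant on each control volume and supported in $Q_j$. For $h_j$ small enough, the same lemma gives $\|u^j\|_{L^1(O')}>j\|f^j\|_{L^\infty}$. We may replace $f^j$ by a continuous function with the same integrals over the control volumes, support in $Q_j$, and at most twice the maximum norm.

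Suppose that only finitely many of the systems are singular. The solution operators, from the continuous functions vanishing outside $O'$ into $L^1(O')$, then have norm at least $j/2$ for $h=h_j$ and large $j$. The uniform boundedness principle gives one $f$ with unbounded solutions. Dividing $\alpha$ by $1-\delta$ completes the proof.
\end{proof}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let $d\ge2$, and let a scheme satisfy (A1)--(A3). If it is not of two-point type, then there is $\rho<\infty$, depending only on the scheme, such that the discretization fails at contrast $\rho$ in the sense of Definition~\ref{df:fail}. This holds for every ball $O$ in which the scheme is used, every sequence $h\to0$, and every treatment of the rest of the domain.
\end{thm}
\begin{proof}
Proposition~\ref{prop:dich} gives a regular $a$ with $A(a)$ indefinite. Rescale $a$ so that its smallest entry is $1$, and apply Proposition~\ref{prop:fail}.
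\end{proof}

\section{Finite Volume Element Methods}\label{sect:fve}
We first apply the barrier to standard methods. Part (b) shows that orthogonal control volumes alone do not prevent failure.

\begin{prop}\label{prop:fve}
On periodic meshes, each of the following fails at some finite contrast.
\begin{itemize}
\item[(a)] Every scheme satisfying (A1)--(A3) whose control volumes are the $\Lambda$-translates of one non-rectangular parallelepiped, meeting face to face.
\item[(b)] Every Lagrange FVE method satisfying (A3) whose local trial spaces contain the quadratic polynomials, whatever its polyhedral control volumes.
\item[(c)] The box method on every simplicial mesh if $d\ge3$, and on every mesh containing a non-equilateral triangle if $d=2$.
\item[(d)] The CRFVE method, unless every triangle is acute and every $z_K$ is its orthocenter.
\end{itemize}
\end{prop}
\begin{proof}
(a) Here $y_{\sigma^+}-y_{\sigma^-}$ would be the edge vector of the parallelepiped transversal to $\sigma$. By \eqref{eq:orth}, the parallelepiped would be rectangular. Theorem~\ref{thm:main} applies.

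(b) Let $e\ne0$ be tangent to a face $\sigma$. The normal derivative of $(n_\sigma\cdot x)(e\cdot x)$ is $e\cdot x$. Cut $\sigma$ into two faces on which $e\cdot x$ has different means. Doing so periodically for all faces does not change the discrete problem. If the scheme were now of two-point type, then \eqref{eq:orth} and \eqref{eq:ohm} would show that $|y_{\sigma^+}-y_{\sigma^-}|$ times the mean normal derivative is the same on both pieces. Hence $y_{\sigma^+}=y_{\sigma^-}$ for all $\sigma$, which contradicts $y_{b+l}=y_b+l$. Theorem~\ref{thm:main} applies again.

(c), (d) By \eqref{eq:AK} and \eqref{eq:id}, $B_1$ is symmetric. Thus $v_\eta=\ell_\eta$ and $t_\sigma(1)=X_\sigma$. If some $X_\sigma$ is not parallel to $N_\sigma$, then $\partial_\sigma A(1)$ is nonsymmetric by \eqref{eq:der}, and Lemma~\ref{lem:cb} and Proposition~\ref{prop:fail} give failure.

For CRFVE, the face $\sigma$ joins $z_K$ to a vertex, and $X_\sigma$ is parallel to the opposite edge. So $X_\sigma\parallel N_\sigma$ for all three faces exactly when $z_K$ is the orthocenter. This point is interior only if $K$ is acute.

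For the box method, the face between two vertices lies in the hyperplane through their midpoint and the remaining vertices. All these hyperplanes are perpendicular bisectors only if the simplex is regular. For $d\ge3$, the dihedral angle $\arccos(1/d)$ of a regular simplex does not divide $2\pi$, so no mesh of $\R^d$ consists of such simplices.
\end{proof}

For the CRFVE and box methods in the plane we can find the critical contrast. For a family of triangulations of a polygon $\Omega$, define
\begin{equation}\label{eq:nu}
 \nu=\sup_K\max_{\sigma\subset K}\frac{|X_\sigma||N_\sigma|-X_\sigma\cdot N_\sigma}{2|K|},\qquad
 \rho^*=1+\frac1\nu\in(1,\infty].
\end{equation}
By \emph{uniform refinement} we mean repeated division of each triangle into four by its edge midpoints. Each new triangle is the image of its parent under a homothety of ratio $\pm\frac12$, and $z_K$ is carried along by the same map. This does not change $\nu$. We write $|\cdot|_{1,h}$ for the broken $H^1$ seminorm, and $\|v\|_a^2=\sum_K\int_K\alpha|\nabla v|^2dx$.

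\begin{thm}\label{thm:sharp}
Consider the CRFVE method or the box method on a shape regular family of triangulations of a polygon.
\begin{itemize}
\item[(i)] Let $\alpha$ have contrast at most $\rho<\rho^*$ in the interior of each triangle, with arbitrary jumps between triangles. Then, for every $h$,
\[
 a_h^{FV}(v,I_h^*v)\ge\frac{1-(\rho-1)\nu}{\rho}\|v\|_a^2,\qquad
 |a_h^{FV}(w,I_h^*v)|\le C\rho\|w\|_a\|v\|_a,
\]
where $C$ depends only on shape regularity. If moreover $\alpha$ is continuous almost everywhere, then $|u-u_h|_{1,h}\to0$ as $h\to0$ for every $f\in L^2(\Omega)$.
\item[(ii)] If the family arises by uniform refinement of an arbitrary triangulation, the method fails at every contrast $\rho>\rho^*$.
\end{itemize}
\end{thm}
\begin{proof}
(i) Fix $K$ and $|\xi|=1$, and put $c_\sigma=(X_\sigma\cdot\xi)(N_\sigma\cdot\xi)/|K|$. The three numbers $c_\sigma$ have sum $1$ by \eqref{eq:id}. The eigenvalues of the symmetric part of $X_\sigma N_\sigma^T$ are $\frac12(X_\sigma\cdot N_\sigma\pm|X_\sigma||N_\sigma|)$. Moreover, $X_\sigma\cdot N_\sigma\le|K|$. Indeed, this product is $\frac23|K|$ for the box method. For CRFVE it is $(1-\lambda)|K|$, where $\lambda$ is the barycentric coordinate of $z_K$ for the vertex on $\sigma$. It follows that
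\[
 -\nu\le c_\sigma\le1+\nu .
\]
Whether one or two of the $c_\sigma$ are negative, the negative ones therefore have sum at least $-\nu$. With $m_K$ the infimum of $\alpha$ over the interior of $K$, we get
\[
 \xi^TA_K\xi=\sum_\sigma a_\sigma c_\sigma\ge m_K\big(1-(\rho-1)\nu\big),\qquad|A_K|\le C\rho\,m_K .
\]
Both bounds now follow from \eqref{eq:AK}.

To prove convergence, let $A_h$ equal $A_K$ on $K$. It is uniformly bounded, and by \eqref{eq:id} it tends to $\alpha I$ at the points of continuity of $\alpha$. Take continuous piecewise linear functions $w_h\to u$ in $H^1_0(\Omega)$. By dominated convergence, $A_h\nabla w_h\to q:=\alpha\nabla u$ in $L^2(\Omega)$. For $e=u_h-w_h$ and the elementwise gradient $\nabla_h$, coercivity gives
\[
 c\,|e|_{1,h}^2\le(f,I_h^*e-e)+\big[(f,e)-(q,\nabla_he)\big]+(q-A_h\nabla w_h,\nabla_he).
\]
The first and the last term are $o(1)|e|_{1,h}$. The middle term is $-(\nabla\cdot q,e)-(q,\nabla_he)$, which vanishes for the box method. For CRFVE, this expression is bounded by $C\|q\|_{H(\operatorname{div})}|e|_{1,h}$ because of the discrete Friedrichs inequality. For a smooth field $q$ it is $O(h)|e|_{1,h}$, since the jumps of $e$ have mean zero on every edge, cf. \cite[Chapter 10]{BS}. By the density of smooth fields in $H(\operatorname{div};\Omega)$, the middle term is $o(1)|e|_{1,h}$ as well. Hence $|e|_{1,h}\to0$.

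(ii) Let the supremum in \eqref{eq:nu} be attained at a face $\sigma$ of an initial triangle $K$. Place the origin at a vertex of $K$. Inside $K$, the refined meshes are scaled copies of the periodic mesh formed by translates of $K$ and $-K$, and we take $O\subset K$. Fix $\rho_0\in(\rho^*,\rho)$. In each triangle of the periodic mesh, put $a=\rho_0$ on the face corresponding to $\sigma$, and $a=1$ on the other two faces. All element tensors then equal
\[
 A=I+(\rho_0-1)X_\sigma N_\sigma^T/|K| .
\]
The elementwise gradient of a periodic trial function has mean zero, so $\ell_\xi$ solves the cell problem. Apart from finitely many values of $\rho_0$, which we avoid, $a$ is regular, and hence $A(a)=A$. The symmetric part of $A$ has the eigenvalue $1-(\rho_0-1)\nu<0$ and an eigenvalue which is at least $1$. Proposition~\ref{prop:fail} completes the proof.
\end{proof}

In particular, under uniform refinement, CRFVE converges for all almost everywhere continuous coefficients in \eqref{eq:pde} if and only if all triangles are acute and the $z_K$ are their orthocenters. In that case $\nu=0$, and its matrix is symmetric for every $\alpha$. Part (i) also shows that the exceptional point in Definition~\ref{df:fail} is needed for these two methods, since the elementwise contrast of a positive $\alpha\in C(\overline\Omega)$ tends to $1$. We do not decide the case $\rho=\rho^*$.

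\begin{rmrk}\upshape
Below $\rho^*$, the symmetric preconditioner of \cite{LMR} needs no restriction on $h$. Let a matrix have positive definite symmetric part $M$ and skew part $M'$, and let $H$ be a symmetric positive definite preconditioner. By \cite[Theorem 1]{Sp}, $k$ steps of preconditioned GMRES in the $H$-inner product reduce the $H$-norm of the residual at least by the factor
\[
 \Big(1-\frac1{\operatorname{cond}(HM)\,(1+s^2)}\Big)^{k/2},
\]
where $s$ is the spectral radius of $M^{-1}M'$. By Theorem~\ref{thm:sharp}(i), this is at most $(1-c/\beta_1)^{k/2}$. Here $\beta_1$ is the condition number of the preconditioned finite element problem, estimated in \cite[Section 4]{LMR}, and $c>0$ depends only on $\rho$, $\nu$ and shape regularity.
\end{rmrk}

\section{An example}\label{sect:ex}
For the box method, and for CRFVE with $z_K$ at the barycenter, we have $X_\sigma\cdot N_\sigma=\frac23|K|$. Formula \eqref{eq:nu} becomes
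\[
 \rho^*=\frac{1+2\cos\vartheta}{1-\cos\vartheta},
\]
where $\vartheta$ is the largest angle in the mesh between a median and the altitude from the same vertex. On the standard mesh of the unit square by right isosceles triangles, $\cos\vartheta=2/\sqrt5$, and so
\[
 \rho^*=13+6\sqrt5\approx26.4 .
\]

This value can be checked directly. In the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, give the coefficient $s\ge1$ to the face on the median through $(1,0)$, and the coefficient $1$ to the other two faces. For both methods,
\[
 A_K=\begin{pmatrix}1&0\\ (s-1)/3&(2s+1)/3\end{pmatrix}.
\]
The eigenvalues of this matrix are positive for every $s$. Its symmetric part is nevertheless indefinite when $s^2-26s-11>0$, that is, when $s>13+6\sqrt5$.

The oscillating factor $2+\sin(100\pi x)\sin(100\pi y)$ used in the experiments of \cite{LMR} has contrast $3$. On this mesh, with barycentric control volumes, it is covered by Theorem~\ref{thm:sharp}(i) for every $h$, however poorly it is resolved. Under uniform refinement of the same mesh, each of the two methods fails for a coefficient with values in $[1,27]$. Replacing $\alpha$ by its mean on each triangle restores the finite element matrix, by \eqref{eq:AK} and \eqref{eq:id}, and so removes this failure.

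\end{document}
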